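# MINIMAX EXACTNESS AND A COMPLEXITY THRESHOLD FOR SMOOTH AUGMENTED LAGRANGIANS OF NONCONVEX MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of minimizing the maximum of $m$ continuous functions on a compact set. We assume that its exponential augmented Lagrangian has a global saddle point with least exact penalty parameter at most $c^*$, and we ask what worst-case error can be achieved by $N$ exact global minimizations of adaptively chosen merit functions. A merit function may be any monotone function of the $m$ values that commutes with the addition of constants and has a $c$-Lipschitz gradient with respect to the maximum norm. Let $N=\lceil m^\beta\rceil$ with $0<\beta<1$ and $m\to\infty$. If $\beta<c^*/c$, the optimal error is asymptotic to $(\ln m)/c$, which is already achieved by one minimization of the log-sum-exp smoothing. If $\beta>c^*/c$, the optimal error has order $(\ln m)/(c\sqrt N)$ and is attained by a new nonseparable augmented Lagrangian. In this range separable augmented Lagrangians improve on smoothing only by the factor $(1-\beta)/(1-c^*/c)$. For the exponential Lagrangian alone, the worst-case error is at least $\ln(m-2)/c$ for every $N$. All lower bounds hold for randomized methods and for smooth problems with a unique nondegenerate solution.

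**Keywords.** Augmented Lagrangian; Global saddle point; Minimax problem; Oracle complexity; Lower bound.

## 1. INTRODUCTION

Global saddle points provide the usual justification for applying augmented Lagrangian methods with a bounded penalty parameter to nonconvex problems. Conditions for their existence are known for many classes of augmented Lagrangians [2, 3, 4]. Convergence of methods based on global minimization of an augmented Lagrangian was analyzed in [5, 6]. In particular, [6] shows that solvability of the augmented dual problem is necessary for the multipliers and penalty parameters to remain bounded.

Dolgopolik [1] extended the existence theory to general nonlinear merit functions by means of the concept of *minimax exactness*. Motivated by the work of He and Zhou [7], he applied it to the problem of minimizing $\max_{1\le j\le m}f_j(x)$ and to the exponential augmented Lagrangian $c^{-1}\ln\sum_j\alpha_je^{cf_j(x)}$. With equal weights this function is the standard smoothing of the maximum [10], whose error is $(\ln m)/c$. As discussed in [1, Section 5.3], the purpose of the multipliers $\alpha_j$ is to obtain a solution without increasing $c$ and making the subproblems ill-conditioned. This is possible once a multiplier from a global saddle point is known. The existence theorems do not say what it costs to find one.

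Quantitative results are available in several neighbouring settings. For convex problems one can average the iterates of the exponential method of multipliers [8, 9], which gives the error $(\ln m)/(cN)$ after $N$ steps. For nonconvex problems, multiplicative weights yield a good probability distribution over points rather than a single good point [12]. Klein and Young [13] proved lower bounds for Dantzig–Wolfe type methods, whose subproblems are linear in the constraint values. Samakhoana and Grimmer [11] showed that log-sum-exp is nearly optimal as one fixed approximation of the maximum. We are not aware of earlier lower bounds for methods that adapt a nonlinear merit function to a minimax problem having a global saddle point.

Our aim is to determine how far the existence theorem [1, Theorem 5.3] can be strengthened to a guarantee for primal-dual methods. We count exact global minimizations. In place of the penalty parameter we bound by $c$ the Lipschitz constant of the gradient of the merit function, viewed as a function of $(f_1,\dots,f_m)$ in the maximum norm. Apart from this, the merit function only has to be monotone and to commute with the addition of constants.

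It turns out that the least exact penalty parameter $c^*$ of [1] determines a complexity threshold. Let $N$ be a fixed power of $m$ with exponent in $(0,1)$, and let $m\to\infty$. Below $N=m^{c^*/c}$, no method improves on plain smoothing in the worst case, even by a constant factor. Above this value, the optimal error drops to order $(\ln m)/(c\sqrt N)$. The drop is impossible for separable augmented Lagrangians, such as the Hestenes–Powell–Rockafellar, He-Wu-Meng [14] and penalized exponential Lagrangians. For this class we find the exact asymptotics of the optimal error. For the Lagrangian of [1] itself, no number of minimizations gives a worst-case error below $\ln(m-2)/c$. This limitation is different from the one found in [1, Lemma 5.6], since it occurs for problems that do have a global saddle point.

Section 2 describes the model and states the main theorem. Section 3 introduces the new augmented Lagrangian and proves the upper bounds. Section 4 develops a general principle for proving lower bounds, and Section 5 applies it to four families of examples.

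## 2. PRELIMINARIES

Let $m\ge 8$ and $J=\{1,\dots,m\}$. Let $A\subset\mathbb R^d$ be nonempty and compact, and let $\mathbf f=(f_1,\dots,f_m)\colon A\to\mathbb R^m$ be continuous. We study the problem
$$\min\ f(x):=\max_{j\in J}f_j(x)\quad\text{subject to}\quad x\in A,\tag{$\mathcal P$}$$
and denote its optimal value by $f_*$. All constraints are included in the set $A$.

We write $S$ for the standard simplex of $\mathbb R^m$, $e_j$ for its vertices, and $\mathbf 1$ for the vector of ones. Inequalities between vectors and the positive part $y_+$ are understood componentwise. For $\alpha\in S$ and $c>0$ put
$$\ell(y,\alpha,c)=\frac1c\ln\sum_{j}\alpha_je^{cy_j},\qquad \ell(y,\alpha,0)=\langle\alpha,y\rangle .$$
This function is continuous and nondecreasing in $c\ge0$, and it does not exceed $\max_jy_j$. The augmented Lagrangian of [1, Section 5.3] is $\mathcal L(x,\alpha,c)=\ell(\mathbf f(x),\alpha,c)$.

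**Definition 2.1.** For $c^*\ge0$, the class $\mathscr P(c^*)$ consists of the problems $(\mathcal P)$ for which there exists $\alpha^*\in S$ with
$$\mathcal L(x,\alpha^*,c^*)\ge f_*\quad\forall x\in A.\tag{2.1}$$

These are exactly the problems for which $\mathcal L$ is globally minimax exact with least exact penalty parameter at most $c^*$, in the sense of [1, Definitions 3.1 and 3.2]. Indeed, if (2.1) holds and $x_*$ is optimal, then $\mathcal L(x_*,\alpha,c)\le f_*\le\mathcal L(x,\alpha^*,c)$ for all $x$, $\alpha$ and $c\ge c^*$. Hence $(x_*,\alpha^*)$ is a global saddle point. Conversely, $\max_\alpha\mathcal L(x,\alpha,c)=f(x)$, so the saddle point inequalities for all $c>c^*$ imply both optimality of $x_*$ and (2.1).

**Definition 2.2.** The class $\mathcal M_{\rm all}(c)$ consists of the differentiable functions $\Phi\colon\mathbb R^m\to\mathbb R$ such that
$$\nabla\Phi(y)\in S,\qquad\|\nabla\Phi(y)-\nabla\Phi(y')\|_1\le c\|y-y'\|_\infty\qquad\forall y,y'\in\mathbb R^m.$$
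The subclass $\mathcal M_{\rm sep}(c)$ consists of those $\Phi\in\mathcal M_{\rm all}(c)$ that can be written as
$$\Phi(y)=\min_{z\in\mathbb R}\Big\{z+\sum_j\phi_j(y_j-z)\Big\},\tag{2.2}$$
where the minimum is attained, the functions $\phi_j\colon\mathbb R\to\mathbb R$ are convex and continuously differentiable, and $\phi_j'(t)\to0$ as $t\to-\infty$. Finally,
$$\mathcal M_{\exp}(c)=\{\ell(\cdot,\alpha,c')\mid\alpha\in S,\ 0<c'\le c\}.$$

One has $\mathcal M_{\exp}(c)\subset\mathcal M_{\rm sep}(c)$. To see this, take $\phi_j(t)=\alpha_j(e^{c't}-1)/c'$ and note that the Hessian of $\ell(\cdot,\alpha,c')$ is $c'$ times a covariance form.

The condition $\nabla\Phi\in S$ means that $\Phi$ is monotone and $\Phi(y+t\mathbf 1)=\Phi(y)+t$. Convexity is not assumed. The constant $c$ measures the ill-conditioning caused by $\Phi$: if the gradients of the $f_j$ are bounded by $G$ and are $L$-Lipschitz, then the merit function $\Phi(\mathbf f(\cdot))$ has an $(L+cG^2)$-Lipschitz gradient.

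Functions of the form (2.2) arise when a separable augmented Lagrangian is applied to the problem $\min\{z\mid f_j(x)\le z,\ j\in J\}$ and $z$ is eliminated, as in [1]. Up to signs they are the optimized certainty equivalents of [15]. Note that $c$ bounds the curvature of the resulting function $\Phi$, which may differ from its nominal penalty parameter.

**Definition 2.3.** Let $\mathcal M$ be one of the three classes. An *$N$-step method over $\mathcal M$* is given $A,m,N,c,c^*$. At step $k=1,\dots,N$ it chooses $\Phi_k\in\mathcal M$ and receives a global minimizer $x_k$ of $\Phi_k(\mathbf f(\cdot))$ on $A$, together with $\mathbf f(x_k)$. It then outputs a point $\hat x\in A$. All its choices may depend on earlier answers and may be random.

The *error* of the method is the supremum of $\mathbb E[f(\hat x)-f_*]$ over all problems in $\mathscr P(c^*)$ and all rules for selecting a global minimizer. The infimum of the errors of all $N$-step methods is denoted by $\mathrm{Err}_{\rm all}$, $\mathrm{Err}_{\rm sep}$ or $\mathrm{Err}_{\exp}$, according to the class.

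Since $f-(\ln m)/c\le\mathcal L(\cdot,\mathbf 1/m,c)\le f$, a single step gives
$$\mathrm{Err}_{\rm all}\le\mathrm{Err}_{\rm sep}\le\mathrm{Err}_{\exp}\le\frac{\ln m}{c}.\tag{2.3}$$

Call a problem from $\mathscr P(c^*)$ *regular* if the following conditions hold:

- $A=[0,1]^{m-1}$ and $\mathbf f\in C^\infty$;
- the global solution $x_*$ is unique and lies in the interior of $A$;
- the gradients $\nabla f_j(x_*)$ are affinely independent;
- (2.1) holds with a strictly positive $\alpha^*$, and the Hessian of $\langle\alpha^*,\mathbf f\rangle$ at $x_*$ is positive definite.

For a regular problem all the $f_j$ are active at $x_*$ with positive multipliers, so the sufficient conditions of [1, Theorem 5.3] are satisfied.

**Theorem 2.1.** *Fix $c>0$ and $c^*\ge0$, and put $\rho=c^*/c$. For all $m\ge8$ and $N\ge1$,*
$$\frac{\ln(m-2)}c\le\mathrm{Err}_{\exp}\le\frac{\ln m}c .$$
*Furthermore, fix $\beta\in(0,1)$, let $N=\lceil m^\beta\rceil$, and let $m\to\infty$.*

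(1) *If $\beta<\rho$, then $\mathrm{Err}_{\rm all}$ and $\mathrm{Err}_{\rm sep}$ are both equal to $(1+o(1))(\ln m)/c$.*

(2) *If $\beta>\rho$, then*
$$\mathrm{Err}_{\rm sep}=\Big(\frac{1-\beta}{1-\rho}+o(1)\Big)\frac{\ln m}{c},$$
*and there is a constant $C=C(\beta,\rho)$ such that, for all large $m$,*
$$\frac{1-\beta}{200}\cdot\frac{\ln m}{c\sqrt N}\le\mathrm{Err}_{\rm all}\le C\,\frac{\ln m}{c\sqrt N}.$$

*The lower bounds remain valid if only regular problems are considered and the method also receives all derivatives of $\mathbf f$ at the points $x_k$.*

The proof is completed in Section 5.5.

*Remark 2.1.* Regularity is a qualitative property. We impose no uniform bounds on the derivatives of $\mathbf f$ or on $\min_j\alpha_j^*$. The theorem is therefore compatible with local convergence results for a fixed problem, such as those of [7].

## 3. A NONSEPARABLE AUGMENTED LAGRANGIAN AND UPPER BOUNDS

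Let $q=\ln m>2$ and $\xi(t)=e^{t_+}-1-t_+$. For $\theta\in(0,1]$ and $\nu\in\{0,\theta\}$ define
$$P(w)=\frac\theta m\sum_j\xi(w_j)+\frac{\nu}{2q}\|w_+\|_q^2,\qquad V_\alpha(w)=\sum_j\alpha_j(e^{w_j}-1)+P(w),$$
$$\Phi_{\alpha,c}(y)=\min_{z\in\mathbb R}\Big\{z+\frac1cV_\alpha\big(c(y-z\mathbf 1)\big)\Big\}.\tag{3.1}$$
The new augmented Lagrangian is $\mathcal L_P(x,\alpha,c)=\Phi_{\alpha,c}(\mathbf f(x))$. We also put $\mathcal L_P(x,\alpha,0)=\langle\alpha,\mathbf f(x)\rangle$.

The first term of $P$ is of the kind used in penalized exponential Lagrangians [3, 8]. The second uses the standard smooth substitute for the squared maximum norm (see, e.g., [23]).

**Lemma 3.1.** *The minimum in (3.1) is attained at a unique point $z$. Put $w=c(y-z\mathbf 1)$, $M=\max_jw_j$ and $D=\|\nabla P(w)\|_1$. Then:*

(1) $\ell(y,\alpha,c)\le\Phi_{\alpha,c}(y)\le\max_jy_j$;

(2) $0\le M\le\ln(2m/\theta)$, $D\le1$, *and* $c\,(\max_jy_j-\Phi_{\alpha,c}(y))\le M+D$;

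(3) $\Phi_{\alpha,c}\in\mathcal M_{\rm all}((1+9\theta)c)$, *and* $\Phi_{\alpha,c}\in\mathcal M_{\rm sep}((1+9\theta)c)$ *if $\nu=0$.*

*Proof.* By scaling we may take $c=1$. Write $\Phi=\Phi_{\alpha,1}$. Without the nonnegative convex term $P$, the function minimized in (3.1) is strictly convex and coercive in $z$, with minimum $\ell(y,\alpha,1)$. This gives the existence and uniqueness of $z$ and the first inequality in (1). For the second, substitute $z=\max_jy_j$.

The gradient of $P$ is nonnegative, so the optimality condition for $z$ reads
$$\sum_j\alpha_je^{w_j}+D=1.\tag{3.2}$$
If $M<0$, then $D=0$ and (3.2) fails. Thus $M\ge0$. Next, $\theta(e^M-1)/m\le D\le1$, which gives $e^M\le2m/\theta$. Finally, $\max_jy_j-\Phi(y)=M-V_\alpha(w)=M+D-P(w)$. This proves (2).

The function $\Phi$ is convex, and $\Phi(y+h)\le z+V_\alpha(w+h)$ with equality at $h=0$. Hence $\Phi$ is differentiable and $\nabla\Phi(y)=\nabla V_\alpha(w)$, which belongs to $S$ by (3.2).

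Almost everywhere one has $\xi''(t+s)\le e^{|s|}(\xi'(t)+1)$. The function $\frac12\|\cdot\|_q^2$ has a $(q-1)$-Lipschitz gradient with respect to $\|\cdot\|_q$ [17, Example 5.11]. Moreover, $\|(w+h)_+\|_q\le\|w_++h\|_q$ and $\|h\|_q\le e\|h\|_\infty$. Combining these facts with (3.2), we obtain
$$\Phi(y+h)\le\Phi(y)+\langle\nabla\Phi(y),h\rangle+\tfrac12\big((1+\theta)e^{\|h\|_\infty}+e^2\nu\big)\|h\|_\infty^2 .$$
Thus, for all $y$ and $h$, the continuous function $s\mapsto\Phi(y+sh)-\frac12(1+9\theta)s^2\|h\|_\infty^2$ has a nonpositive upper symmetric second derivative at every point. It is therefore concave, and the last inequality holds with the coefficient $\frac12(1+9\theta)$. For a convex function this is equivalent to the required Lipschitz property of the gradient [17, Theorem 5.8]. If $\nu=0$, then (3.1) has the form (2.2). $\square$

Fix $c>c^*\ge0$ and put $\rho=c^*/c$. Let $u(t)=(e^{\rho t}-1)/\rho$, with $u(t)=t$ if $\rho=0$. Starting from $\alpha^1=\mathbf 1/m$, consider the following iteration.

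- Find a global minimizer $x_k$ of $\mathcal L_P(\cdot,\alpha^k,c)$ on $A$. Let $w^k,M_k,D_k$ be the quantities of Lemma 3.1 for $y=\mathbf f(x_k)$ and $\alpha=\alpha^k$.
- Put $\eta_k=(1-\rho)e^{-\rho M_k}$, and let $\alpha^{k+1}\in S$ have components proportional to $\alpha^k_j\exp(\eta_ku(w^k_j))$.

After $N$ steps the method outputs the iterate $\hat x$ with the least value of $f$. The analysis uses the relative entropy potential of the multiplicative weights method [16].

**Theorem 3.1.** *Suppose that $\mathcal L_P(\cdot,\alpha^*,c^*)\ge f_*$ on $A$ for some $\alpha^*\in S$. This holds, in particular, for every problem in $\mathscr P(c^*)$. Then*
$$c\,(f(\hat x)-f_*)\le1+\max\Big\{2,\ \frac1{1-\rho}\ln\frac{2m\ln m}{\theta(1-\rho)^2N}\Big\}.\tag{3.3}$$
*If, in addition, $\nu=\theta$ and $N\ge4m^\rho\ln^2m/(\theta^2(1-\rho)^2)$, then*
$$f(\hat x)-f_*\le\frac{10\ln m}{(1-\rho)\,c\,\sqrt{\theta N}}.\tag{3.4}$$

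*Proof.* The assertion about $\mathscr P(c^*)$ follows from Lemma 3.1(1). Fix a step, omit its index, and apply $u$ to vectors componentwise. By Lemma 3.1(1), the minimum value of $\mathcal L_P(\cdot,\alpha,c)$ is at most $f_*$. Together with Lemma 3.1(2), this gives
$$V_\alpha(w)\le c(f_*-z),\qquad c\,(f(x)-f_*)\le M+D.\tag{3.5}$$
Substitute the same $z$ into the definition of $\mathcal L_P(x,\alpha^*,c^*)$ and use $P(\rho w)\le\rho^2P(w)$. We get
$$c(f_*-z)\le\langle\alpha^*,u(w)\rangle+\rho P(w).$$
For $\rho=0$ this is just the hypothesis of the theorem. Consequently,
$$\sum_j\alpha_j(e^{w_j}-1)+(1-\rho)P(w)\le\langle\alpha^*,u(w)\rangle.\tag{3.6}$$

We next check that
$$e^{\eta u(t)}-1\le\eta(e^t-1)\qquad\forall t\le M.\tag{3.7}$$
Both sides vanish at zero, and their derivatives are $\eta e^{\eta u(t)+\rho t}$ and $\eta e^t$. For $0\le t\le M$ one has $\eta u(t)\le\eta te^{\rho M}=(1-\rho)t$. For $t\le0$ one has $\eta u(t)\ge\eta t\ge(1-\rho)t$. Integration from zero gives (3.7).

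Let $H_k=\sum_j\alpha_j^*\ln(\alpha^*_j/\alpha^k_j)$. Then $H_k\ge0$ and $H_1\le\ln m$. Using $\ln s\le s-1$, (3.7) and (3.6), we find
$$H_{k+1}-H_k=\ln\sum_j\alpha_j^ke^{\eta_ku(w_j^k)}-\eta_k\langle\alpha^*,u(w^k)\rangle\le-(1-\rho)\eta_kP(w^k).$$
Hence at one of the $N$ steps
$$e^{-\rho M}P(w)\le\frac{\ln m}{(1-\rho)^2N}.\tag{3.8}$$
If $M\ge2$, then $P(w)\ge\theta\xi(M)/m\ge\theta e^M/(2m)$. So (3.3) follows from (3.5), (3.8) and $D\le1$.

Now let $\nu=\theta$ and put $W=\|w_+\|_q\ge M$. By (3.8),
$$W^2\le\frac{2e^{\rho M}\ln^2m}{\theta(1-\rho)^2N}.\tag{3.9}$$
Lemma 3.1(2) gives $e^{\rho M}\le2m^\rho/\theta$, so the assumption on $N$ implies $M\le W\le1$. We may therefore replace $e^{\rho M}$ by $e$ in (3.9). By Hölder's inequality, the gradient of $\frac12\|w_+\|_q^2$ has $\ell_1$-norm at most $m^{1/q}W=eW$. Thus
$$M+D\le M+(e-1)M+eW/q\le4.1\,W.$$
Since $4.1\sqrt{2e}<10$, inequality (3.4) follows from (3.5). $\square$

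*Remark 3.1.* The hypothesis of Theorem 3.1 does not require the restrictive condition of [1, Lemma 5.6]. Suppose that one multiplier $\alpha^*$ forms a local saddle point of $\mathcal L$ with every global solution. By compactness, $\mathcal L_P(\cdot,\alpha^*,c)\ge\mathcal L(\cdot,\alpha^*,c)\ge f_*$ on a fixed open neighbourhood of the solution set for all large $c$. Outside this neighbourhood $f-f_*$ is bounded away from zero, while $\mathcal L_P\ge f-(1+\ln(2m/\theta))/c$ by Lemma 3.1(2). So the hypothesis holds with some finite $c^*$.

## 4. REDUCTION PRINCIPLE

Our lower bounds use problems with many narrow wells. One well contains the solution, while each of the others has a prescribed vector of values at its bottom. A method cannot locate the solution as long as its merit functions prefer one of the other wells. We first express this in terms of the prescribed vectors alone.

**Definition 4.1.** Let $\varepsilon>0$. A list $Y=(y^1,\dots,y^n)$ of vectors in $\mathbb R^m$ is *$(\varepsilon,c^*)$-admissible* if $\max_jy^i_j\ge\varepsilon$ for every $i$, and there exists $\alpha\in S$ such that $\ell(y^i,\alpha,c^*)>0$ for every $i$.

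In the *$N$-round game* on a random list $Y$ over a class $\mathcal M$, a player chooses functions $\Phi_1,\dots,\Phi_N\in\mathcal M$ one after another. After choosing $\Phi_k$, the player is told the least index $i$ minimizing $\Phi_k(y^i)$, together with the vector $y^i$. The player *wins* if $\min_i\Phi_k(y^i)>\Phi_k(0)$ for some $k$.

In this section $\mathcal M$ is any of the three classes of Definition 2.2, and $\mathrm{Err}$ is the corresponding optimal error.

**Theorem 4.1** (Reduction principle I). *Let a random list of length $n$ take finitely many values, all of them $(\varepsilon,c^*)$-admissible. Suppose that every deterministic player wins the $N$-round game over $\mathcal M$ with probability at most $p$. Then $\mathrm{Err}\ge(1-p)\varepsilon$. The same bound holds if only regular problems are considered and all derivatives at the returned points are available.*

*Proof.* The inequalities in Definition 4.1 are strict, and there are finitely many lists. Hence, for all sufficiently small $\eta>0$, each list has a strictly positive $\alpha^*\in S$ such that
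$$\ell(y^i-2\eta\mathbf 1,\alpha^*,c^*)>0\quad\forall i.\tag{4.1}$$
Fix such an $\eta<\varepsilon/2$, a number $H$ exceeding all entries of all the lists, and an integer $K\ge1$.

In the interior of $A=[0,1]^{m-1}$ choose disjoint closed balls $B_1,\dots,B_{n+K}$. Let $\chi_i\colon\mathbb R^{m-1}\to[0,1]$ be a $C^\infty$ function supported in $B_i$ that equals one only at the centre of $B_i$ and has a negative definite Hessian there. Choose $\kappa$ uniformly from $\{n+1,\dots,n+K\}$, independently of $Y$, and let $x_*$ be the centre of $B_\kappa$.

Let $T$ be a linear isomorphism of $\mathbb R^{m-1}$ onto the hyperplane orthogonal to $\alpha^*$, scaled so that $\|T(x-x_*)\|_\infty\le\eta$ on $A$. Define
$$\mathbf f(x)=H\mathbf 1+\sum_{i=1}^n\chi_i(x)\big(y^i-(2\eta+H)\mathbf 1\big)+\chi_\kappa(x)\big(T(x-x_*)-H\mathbf 1\big).$$

At every point outside $B_\kappa$ one has $\mathbf f(x)\ge y^i-2\eta\mathbf 1$ for some $i\le n$. Moreover, $\mathbf f$ equals $y^i-2\eta\mathbf 1$ at the centre of $B_i$. On $B_\kappa$ one has
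$$\mathbf f(x)\ge-\eta\mathbf 1,\qquad\langle\alpha^*,\mathbf f(x)\rangle=H(1-\chi_\kappa(x)).\tag{4.2}$$
By (4.1) and (4.2), $f(x)\ge\mathcal L(x,\alpha^*,c^*)>0$ for $x\ne x_*$, whereas $\mathbf f(x_*)=0$. Thus $x_*$ is the unique solution, $f_*=0$, and (2.1) holds.

The gradients $\nabla f_j(x_*)$ are the rows of $T$. The only linear relations between them are given by multiples of $\alpha^*$, whose components sum to one. Hence they are affinely independent. The Hessian condition follows from (4.2), so the problem is regular.

Suppose that $\Phi\in\mathcal M$ satisfies $\min_i\Phi(y^i)\le\Phi(0)$, and let $i$ be the least minimizing index. By monotonicity, $\Phi(\mathbf f(x))\ge\Phi(y^i)-2\eta$ outside $B_\kappa$, and $\Phi(\mathbf f(x))\ge\Phi(0)-\eta$ on $B_\kappa$. So the centre of $B_i$ is a global minimizer, and we let it be the one returned. The restriction of $\mathbf f$ to $B_i$ is determined by $i$ and $y^i$.

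Consider a deterministic method. Simulate it by always returning the centre of $B_i$ for the least minimizing index $i\le n$. The simulation is a strategy in the game, and its output is independent of $\kappa$. Unless this strategy wins, the simulation coincides with the true run. Hence the true output lies outside $B_\kappa$ with probability at least $1-p-1/K$. In that case $f(\hat x)\ge\varepsilon-2\eta$.

The average error over our finite family of problems is thus at least $(1-p-1/K)(\varepsilon-2\eta)$. Averaging over the internal randomness gives the same bound for a randomized method. It remains to let $\eta\to0$ and $K\to\infty$. $\square$

When the members of the list are independent, it is enough to examine one merit function at a time. The proof below bounds the information gained per round. It is related to the string guessing argument of Braun, Guzmán and Pokutta [18].

**Theorem 4.2** (Reduction principle II). *Let $\Sigma$ be a finite set, and let vectors $y(b,s)\in\mathbb R^m$ be given for $1\le b\le n$ and $s\in\Sigma$. Suppose that*

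(1) *for every $\sigma\in\Sigma^n$ the list $(y(b,\sigma_b))_{b\le n}$ is $(\varepsilon,c^*)$-admissible;*

(2) *for every $\Phi\in\mathcal M$ and every $b$, one has $\Phi(y(b,s))\le\Phi(0)$ for at least a quarter of all $s\in\Sigma$.*

*Then $\mathrm{Err}\ge(1-5N/n)\varepsilon$. The same bound holds for regular problems with derivatives available.*

*Proof.* We may assume that $n>5N$. Let $\sigma$ be uniform on $\Sigma^n$ and fix a deterministic player. Whenever the index $b$ is announced, we also reveal $\sigma_b$.

Fix an order on $\Sigma$. In round $k$, order the pairs $(b,s)$ lexicographically by $(\Phi_k(y(b,s)),b,s)$. The answer $\pi_k$ is the first of the $n$ pairs $(b,\sigma_b)$. The event that the answer is $(b,s)$ says that $\sigma_b=s$ and that $(b',\sigma_{b'})$ comes after $(b,s)$ for each $b'\neq b$. This is a product event. By induction, given the first $k$ answers, the $\sigma_b$ are independent and uniform on certain sets $\Sigma_b^k$, which decrease with $k$.

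Let $R_k$ be the set of indices not announced in the first $k$ rounds, and put
$$U_k=\sum_{b\in R_k}\ln\frac{|\Sigma|}{|\Sigma^k_b|}\ge0 .$$
Let $Q(\pi)$ be the probability, given the first $k-1$ answers, that $\pi_k$ does not precede the pair $\pi$. It is the product over $b$ of the conditional probabilities that $(b,\sigma_b)$ does not precede $\pi$. For $\pi=\pi_k$ and $b\in R_k$, the corresponding factor is $|\Sigma_b^k|/|\Sigma_b^{k-1}|$. Therefore
$$U_k-U_{k-1}\le-\ln Q(\pi_k).$$
By the definition of $Q$, the conditional probability that $Q(\pi_k)\le t$ is at most $t$. So $-\ln Q(\pi_k)$ has conditional expectation at most one, and $\mathbb EU_N\le N$.

If the player wins in round $k$, then assumption (2) gives $|\Sigma^k_b|\le\frac34|\Sigma|$ for all $b\in R_k$. In that case $U_N\ge(n-N)\ln\frac43\ge(n-N)/4$. By Markov's inequality, the probability of winning is at most $4N/(n-N)\le5N/n$. Now apply Theorem 4.1. $\square$

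## 5. APPLICATIONS OF THE REDUCTION PRINCIPLE

Every lower bound in this section is obtained from Theorem 4.1 or Theorem 4.2. Each of them therefore holds for regular problems with derivatives available.

### 5.1. Example I: the exponential augmented Lagrangian

In the first example, the ratio of two multipliers has to be found with high precision, and each minimization reveals only one of its digits.

**Theorem 5.1.** *For all $N\ge1$ and $c^*\ge0$ one has $\mathrm{Err}_{\exp}\ge\ln(m-2)/c$.*

*Proof.* Fix $0<\varepsilon<\ln(m-2)/c$, and choose $\gamma>0$ such that
$$e^{c'\varepsilon}+(m-3)e^{-c'\gamma}\le m-2\tag{5.1}$$
for $c'=c$. By convexity, (5.1) then holds for all $c'\in[0,c]$. A *tail* is one of the $m-2$ vectors in $\mathbb R^{m-2}$ with one entry equal to $\varepsilon$ and all other entries equal to $-\gamma$.

For $a\in[0,1]$ and $s\in\mathbb R$ put $h(a,s)=s(1-a,-a)\in\mathbb R^2$. For $p\in[0,1]$ and $0<c'\le c$, Jensen's inequality and Hoeffding's lemma give
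$$s(p-a)\le\ell\big(h(a,s),(p,1-p),c'\big)\le s(p-a)+cs^2/8.\tag{5.2}$$

Fix an integer $K\ge2$, and let $d_1,\dots,d_N$ be independent and uniform on $\{0,\dots,K-1\}$. Put $a_k=\sum_{i\le k}d_iK^{-i}$ and $I_k=[a_k,a_k+K^{-k}]$. These intervals are nested. Choose positive numbers $s_k\le K^{-k}/c$ with $s_{k+1}<s_kK^{-k}/2$. The *heads of level $k$* are $h(a_k,s_k)$ and $h(a_k+K^{-k},-s_k)$.

Our list consists of all concatenations of a head of level at most $N$ with a tail. It is arranged in a fixed order in which lower levels come first. Let $p$ be the midpoint of $I_N$ and $\alpha=(p,1-p,0,\dots,0)$. Then $\langle\alpha,y\rangle>0$ for every member $y$ of the list, so the list is $(\varepsilon,c^*)$-admissible.

Consider a query $\Phi=\ell(\cdot,\alpha,c')$. Put $p=\alpha_1/(\alpha_1+\alpha_2)$, or $p=0$ if $\alpha_1+\alpha_2=0$. Then
$$e^{c'\Phi(y)}=(\alpha_1+\alpha_2)\,e^{c'\ell((y_1,y_2),(p,1-p),c')}+\sum_{j\ge3}\alpha_je^{c'y_j}.$$
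Averaging over the tails and using (5.1), we see that for some tail the last sum is at most $\sum_{j\ge3}\alpha_j$.

Suppose that $\operatorname{dist}(p,I_k)\ge K^{-k}$. Then the middle term of (5.2) is at most $-s_kK^{-k}/2$ for one of the heads of level $k$. For every head of a higher level it is at least $-s_{k+1}$, which is strictly larger. Hence the announced vector has level at most $k$ and satisfies $\Phi(y)\le0=\Phi(0)$. This remains true when $\alpha_1+\alpha_2=0$, because ties are resolved by the order of the list.

Now fix a deterministic player, and run it in the modified game in which only the levels up to $k$ are offered in round $k$. The number $p_k$ associated with its $k$-th query depends only on $d_1,\dots,d_{k-1}$. Hence $\operatorname{dist}(p_k,I_k)<K^{-k}$ with probability at most $3/K$. If none of these $N$ events occurs, then the modified and the true games coincide and the player does not win. Theorem 4.1 yields $\mathrm{Err}_{\exp}\ge(1-3N/K)\varepsilon$. Let $K\to\infty$ and $\varepsilon\to\ln(m-2)/c$. $\square$

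### 5.2. Example II: separable augmented Lagrangians

The next lemma shows that, under a bound on the curvature, most of the functions $\phi_j$ cannot grow much faster than $e^{ct}/m$.

**Lemma 5.1.** *Let $4/m<a<1/5$ and $\tau=\dfrac{1-5a}{c}\ln\dfrac{am}4$. For every $\Phi\in\mathcal M_{\rm sep}(c)$, the inequality $\Phi(\tau e_j)\le\Phi(0)+a\tau$ holds for at least $m/2$ indices $j$.*

*Proof.* After a common translation of the arguments of the $\phi_j$ and the addition of constants, we may assume that $z=0$ attains the minimum in (2.2) for $y=0$. Then $\sum_j\phi_j'(0)=1$, and all the $\phi_j'$ are nonnegative. One has $\Phi(y)\le\sum_j\phi_j(y_j)$ for every $y$, with equality when $\sum_j\phi_j'(y_j)=1$. Consequently,
$$\sum_j\phi_j'(y_j)=1\quad\Longrightarrow\quad\nabla\Phi(y)=(\phi_j'(y_j))_{j\in J}.\tag{5.3}$$

If $\phi_j'(\tau)\le a$, then $\Phi(\tau e_j)-\Phi(0)\le\phi_j(\tau)-\phi_j(0)\le a\tau$. Fewer than $m/4$ indices satisfy $\phi_j'(0)>4/m$. Call $j$ *steep* if $\phi_j'(0)\le4/m$ and $\phi_j'(\tau)>a$. It suffices to show that fewer than $m/4$ indices are steep. Suppose the contrary.

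Put $\lambda=c/(1-5a)$, so that $\lambda\tau=\ln(am/4)$. For a steep $j$, choose $0\le s<s'\le\tau$ with $\phi_j'(s)=4/m$ and $\phi_j'(s')=a$. The function $\ln\phi_j'(t)-\lambda t$ is at least as large at $s'$ as at $s$. It therefore attains its minimum over $[s,s']$ at some $t_j<s'$. With $p_j=\phi_j'(t_j)$, we obtain
$$t_j\ge0,\qquad 4/m\le p_j\le a,\qquad\phi_j'(t_j+h)\ge(1+\lambda h)p_j\quad\text{for all small }h>0.\tag{5.4}$$

Adding steep indices one at a time, we can form two disjoint sets $T_1,T_2$ with
$$\tfrac12-2a\le\sum_{j\in T_i}p_j\le\tfrac12-a,\qquad i=1,2.$$
Indeed, each set needs at most $\lceil(\frac12-2a)m/4\rceil<m/8$ indices.

Take $h>0$ so small that (5.4) holds for all these indices and $\lambda h<a$. By continuity, there exist $t_j'\in[t_j,t_j+h]$ such that
$$\sum_{j\in T_i}\big(\phi_j'(t_j')-p_j\big)=\lambda h\big(\tfrac12-2a\big),\qquad i=1,2.$$
Let $y$ have components $t_j'$ on $T_1$ and $t_j$ on $T_2$. Let $y'$ have components $t_j$ on $T_1$ and $t_j'$ on $T_2$. Set all the other components of both vectors equal to $-v$, where $v\ge0$.

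The sums $\sum_j\phi_j'(y_j)$ and $\sum_j\phi_j'(y_j')$ coincide. Their common value is at least one for $v=0$, and its limit as $v\to\infty$ is at most $1-2a+\lambda h/2<1$. Choose $v$ so that it equals one. By (5.3),
$$\lambda h(1-4a)=\|\nabla\Phi(y)-\nabla\Phi(y')\|_1\le c\|y-y'\|_\infty\le ch.$$
This contradicts the definition of $\lambda$. $\square$

**Theorem 5.2.** *Let $a$ and $\tau$ be as in Lemma 5.1, and put $\varepsilon=(1-a)\tau$. For every positive integer*
$$n<\frac{e^{c^*\varepsilon}}{a(1+c^*\tau)}$$
*one has $\mathrm{Err}_{\rm sep}\ge(1-5N/n)\varepsilon$.*

*Proof.* Apply Theorem 4.2 with $\Sigma=J$ and $y(b,s)=\tau e_s-a\tau\mathbf 1$. Its second assumption follows from Lemma 5.1. The largest entry of $y(b,s)$ is $\varepsilon$.

Given $\sigma$, put $\alpha=\frac1n\sum_be_{\sigma_b}$. If $c^*=0$, then $\langle\alpha,y(b,\sigma_b)\rangle\ge\tau/n-a\tau>0$. If $t=c^*\tau>0$, then the inequalities $e^t-1\ge te^t/(1+t)$ and $e^{at}-1\le ate^{at}$ show that $n<(e^t-1)/(e^{at}-1)$. Hence
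$$\sum_j\alpha_je^{c^*y_j(b,\sigma_b)}\ge e^{-at}\Big(1+\frac{e^t-1}n\Big)>1 .$$
In both cases the list is admissible. $\square$

### 5.3. Example III: arbitrary merit functions below the threshold

For $\Phi\in\mathcal M_{\rm all}(c)$ one has $\Phi(y+h)\le\Phi(y)+\langle\nabla\Phi(y),h\rangle+\frac c2\|h\|_\infty^2$. By induction, if $h^1,\dots,h^r$ are independent random vectors with mean zero and $\|h^i\|_\infty\le t$, then
$$\mathbb E\,\Phi(h^1+\dots+h^r)\le\Phi(0)+rct^2/2.\tag{5.5}$$
Let $G$ be a standard Gaussian vector in $\mathbb R^m$ and $\lambda>0$. In (5.5), take $h^i$ uniform on $\{\pm\lambda/\sqrt r\}^m$ and let $r\to\infty$. The function $\Phi$ is Lipschitz and the sums have bounded second moments, so the central limit theorem gives
$$\mathbb E\,\Phi(\lambda G)\le\Phi(0)+c\lambda^2/2.\tag{5.6}$$
This use of random signs comes from lower bounds for prediction with expert advice [19]. Their connection with smoothings of the maximum is noted in [11, Proposition 1.2].

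Let $g$ be the expected maximum of $\lceil m/2\rceil$ independent standard Gaussian variables. It is classical [22, Section 28.6] that
$$g^2=2\ln m-\ln\ln m+O(1).\tag{5.7}$$

**Theorem 5.3.** *Let $c^*>0$, $0<\varepsilon<g^2/(2c)$ and $n=\lfloor e^{c^*\varepsilon}\rfloor$. Then $\mathrm{Err}_{\rm all}\ge(1-5N/n)\varepsilon$.*

*Proof.* Put $w=(g/c)G$ and $\omega=(\max_jw_j-\min_jw_j-\tau)_+$, where $\tau>0$ is so large that
$$\varepsilon+\mathbb E\omega<g^2/(2c).$$
We apply Theorem 4.2 with $\Sigma=J$ and $y(b,s)=y(s):=\varepsilon\mathbf 1-\tau(\mathbf 1-e_s)$.

Given $\sigma$, take $\alpha=\frac1n\sum_be_{\sigma_b}$. In the sum $\sum_j\alpha_je^{c^*y_j(\sigma_b)}$, the term with $j=\sigma_b$ is at least $e^{c^*\varepsilon}/n\ge1$. Either another term is positive, or the sum equals $e^{c^*\varepsilon}>1$. Thus the list is admissible.

Let $\Phi\in\mathcal M_{\rm all}(c)$ and $T=\{s\mid\Phi(y(s))>\Phi(0)\}$. Suppose that $|T|\ge m/2$. For every $s$ one has
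$$w\ge y(s)+(w_s-\varepsilon-\omega)\mathbf 1 .$$
By monotonicity, $\Phi(w)\ge\Phi(0)+\max_{s\in T}w_s-\varepsilon-\omega$. Taking expectations and using (5.6), we obtain
$$\frac{g^2}{2c}\ge\frac{g^2}c-\varepsilon-\mathbb E\omega,$$
which contradicts the choice of $\tau$. Hence $|T|<m/2$, and the second assumption of Theorem 4.2 holds. $\square$

### 5.4. Example IV: arbitrary merit functions above the threshold

The last example shows that the order of (3.4) cannot be improved in the range of Theorem 2.1, even for $c^*=0$. We need a variant of a known property of random sign matrices (cf. [13, 20]). We include a proof, which uses the splitting into blocks from [21].

**Lemma 5.2.** *Let $n\ge10$ and $r\ge1$ be integers with $m\ge22^rn\ln n$. There exist matrices $h^j\in\{\pm1\}^{n\times r}$, $j\in J$, with rows $h^j_b$, such that*

(1) *for every $b$ and every $s\in\{\pm1\}^r$ there is $j$ with $h^j_b=s$;*

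(2) *for all $\sigma_1,\dots,\sigma_n\in\{\pm1\}^r$ there is $\alpha\in S$ with $\sum_j\alpha_j\langle h_b^j,\sigma_b\rangle\ge r/(4\sqrt n)$ for every $b$.*

*Proof.* Use $2^r$ matrices with identical rows to ensure (1). Choose the other matrices independently and uniformly.

Fix $\sigma$ and a point $p$ of the standard simplex of $\mathbb R^n$. For a uniformly distributed sign matrix $h$, the variables $X_i=\sum_bp_b\sigma_{bi}h_{bi}$, $1\le i\le r$, are independent and symmetric. They satisfy $\mathbb EX_i^2\ge1/n$ and $\mathbb EX_i^4\le3(\mathbb EX_i^2)^2$. By the Paley–Zygmund inequality and symmetry, $X_i\ge1/(2\sqrt n)$ with probability at least $3/32>1/11$. Hence
$$\sum_bp_b\langle h_b,\sigma_b\rangle\ge\frac r{2\sqrt n}\tag{5.8}$$
with probability at least $11^{-r}$.

The simplex contains a $1/(4\sqrt n)$-net in the $\ell_1$-norm with at most $(1+8\sqrt n)^n$ points. Consider the event that, for some $\sigma$ and some $p$ in this net, none of the random matrices satisfies (5.8). Its probability is at most
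$$\exp\big(nr\ln2+n\ln(1+8\sqrt n)-(m-2^r)11^{-r}\big).$$
This is less than one, because $r\ln2+\ln(1+8\sqrt n)\le0.91\cdot2^r\ln n$ and $m-2^r>0.91\cdot22^rn\ln n$.

Fix matrices for which the event does not occur. Since $|\langle h_b,\sigma_b\rangle|\le r$, for every $\sigma$ and every $p$ in the simplex there is $j$ with $\sum_bp_b\langle h^j_b,\sigma_b\rangle\ge r/(4\sqrt n)$. Von Neumann's minimax theorem now gives (2). $\square$

**Theorem 5.4.** *Let $c^*\ge0$, and let $r\ge1$ be an integer with $m\ge22^r\cdot10N\ln(10N)$. Then*
$$\mathrm{Err}_{\rm all}\ge\frac r{62\,c\sqrt N}.$$

*Proof.* Put $n=10N$, $t=1/(9c\sqrt n)$ and $\Sigma=\{\pm1\}^r$. With the matrices of Lemma 5.2, define
$$y_j(b,s)=t\langle h_b^j,s\rangle-2rct^2 .$$
The largest entry of $y(b,s)$ is $\varepsilon=rt(1-2ct)$. For $\alpha$ from Lemma 5.2(2),
$$\langle\alpha,y(b,\sigma_b)\rangle\ge\frac{rt}{\sqrt n}\Big(\frac14-\frac29\Big)>0 .$$
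Thus all the lists are $(\varepsilon,c^*)$-admissible.

Fix $b$ and $\Phi\in\mathcal M_{\rm all}(c)$. Put $v^i=(h^j_{bi})_{j\in J}\in\{\pm1\}^m$ and
$$\psi(s)=\Phi\Big(t\sum_{i=1}^rs_iv^i\Big)-\Phi(0).$$
We have to show that $\psi(s)\le2rct^2$ for at least a quarter of all $s$. Let $s$ be uniform on $\Sigma$. Write the Fourier–Walsh expansion as $\psi=\mathbb E\psi+\psi_1+\psi_2$, where $\psi_1$ is linear and $\psi_2$ contains the terms of degree at least two. By (5.5), $\mathbb E\psi\le rct^2/2$.

Let $\Delta_i\psi$ be half the difference between the values of $\psi$ at $s_i=1$ and at $s_i=-1$. The Lipschitz property of $\nabla\Phi$ gives $|\Delta_i\Delta_k\psi|\le ct^2$ for $i\ne k$. By Parseval's identity,
$$\mathbb E\psi_2^2=\sum_{|I|\ge2}\hat\psi(I)^2\le\sum_{i<k}\mathbb E(\Delta_i\Delta_k\psi)^2\le\tfrac12r^2c^2t^4 .$$
Hence $\psi_2>\frac32rct^2$ with probability at most $2/9$. Also, $\psi_1\le0$ with probability at least $1/2$. It follows that $\psi\le2rct^2$ with probability at least $5/18>1/4$.

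Theorem 4.2 gives
$$\mathrm{Err}_{\rm all}\ge\frac\varepsilon2\ge\frac{r}{18\sqrt{10}\,c\sqrt N}\Big(1-\frac2{9\sqrt{10}}\Big)\ge\frac r{62\,c\sqrt N}.\qquad\square$$

### 5.5. Proof of the main theorem

*Proof of Theorem 2.1.* The bounds for $\mathrm{Err}_{\exp}$ are Theorem 5.1 and (2.3).

Let $\beta<\rho$. Take $\omega\in(\beta/\rho,1)$ and $\varepsilon=\omega(\ln m)/c$. By (5.7), Theorem 5.3 applies for large $m$, with $n=\lfloor m^{\rho\omega}\rfloor$. Since $N/n\to0$, we get $\liminf c\,\mathrm{Err}_{\rm all}/\ln m\ge\omega$. Letting $\omega\to1$ and using (2.3) proves statement (1).

Now let $\beta>\rho$. Take $0<\omega<(1-\beta)/(1-\rho)$ and put $a=m^{\omega-1}$ in Theorem 5.2. Then $c\varepsilon=(\omega+o(1))\ln m$, and one can choose $n=m^{1-(1-\rho)\omega+o(1)}$. Again $N/n\to0$. Letting $\omega\to(1-\beta)/(1-\rho)$ gives the lower bound for $\mathrm{Err}_{\rm sep}$.

In Theorem 5.4 one can take $r=(1-\beta+o(1))\ln m/\ln22$. Since $62\ln22<200$, this gives the lower bound for $\mathrm{Err}_{\rm all}$.

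For the upper bounds, choose $\theta\in(0,1]$ with $\rho'=(1+9\theta)\rho<\beta$. Run the method of Section 3 with the penalty parameter $c'=c/(1+9\theta)$, so that $c^*/c'=\rho'$. By Lemma 3.1(3), it is a method over $\mathcal M_{\rm all}(c)$, and over $\mathcal M_{\rm sep}(c)$ if $\nu=0$.

For $\nu=0$, inequality (3.3) gives
$$\limsup_{m\to\infty}\frac{c\,\mathrm{Err}_{\rm sep}}{\ln m}\le(1+9\theta)\frac{1-\beta}{1-\rho'},$$
and we let $\theta\to0$. For a fixed $\nu=\theta$, the condition on $N$ in Theorem 3.1 holds for large $m$, because $\rho'<\beta$. Then (3.4) gives the upper bound for $\mathrm{Err}_{\rm all}$. $\square$

*Remark 5.1.* For $0<\rho<1$, the same estimates locate the threshold up to a power of $\ln m$. Theorem 5.3 with $c\varepsilon=g^2/2-1$, together with (5.7) and (2.3), shows that $\mathrm{Err}_{\rm all}=(1+o(1))(\ln m)/c$ for $N\le m^\rho/\ln m$. On the other hand, take $\nu=\theta=1/\ln m$ in the preceding proof, so that $m^{\rho'}\le e^9m^\rho$. Then, for large $m$ and a constant $C$ depending only on $\rho$,
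$$\mathrm{Err}_{\rm all}\le\frac{C\ln^{3/2}m}{c\sqrt N}\qquad\text{whenever}\quad N\ge Cm^\rho\ln^4m .$$

## 6. CONCLUSIONS

We studied what global minimax exactness of the exponential augmented Lagrangian guarantees for methods that perform $N=\lceil m^\beta\rceil$ exact global minimizations of merit functions with curvature at most $c$, where $0<\beta<1$ and $m\to\infty$. For $\beta<c^*/c$, the existence of a global saddle point gives asymptotically no worst-case advantage over smoothing. For $\beta>c^*/c$, the optimal error has order $(\ln m)/(c\sqrt N)$, and attaining it requires a nonseparable merit function. The exponential Lagrangian alone cannot guarantee an error below $\ln(m-2)/c$ in any prescribed number of steps.

We have not determined $\mathrm{Err}_{\rm all}$ inside the window described in Remark 5.1, nor the orders of $\mathrm{Err}_{\rm all}$ and $\mathrm{Err}_{\rm sep}$ for $N\ge m$. Merit functions that involve derivatives of the $f_j$, such as Fletcher's penalty function, lie outside our model.
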